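# Planning in Roughly Factorizable MDPs from Transition Probabilities, without Knowing the Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process (MDP) whose transition matrix is close to a product of two thin stochastic matrices can be solved quickly, provided that the factors are known and their error is very small. This paper shows that the factors need not be known and that, for on-line planning, the error need not be small.

Suppose that rewards lie in $[0,1]$ and that the transition matrix is within total variation $\theta$, row by row, of an unknown stochastic matrix of rank $m$. A planner that can sample transitions and evaluate their probabilities can then estimate optimal values to any accuracy $\varepsilon$, at a cost independent of the number of states. For every fixed $\theta<1$ and fixed number of actions, this cost is polynomial in $m$, $1/\varepsilon$, and the horizon. The proof uses only a domination property of the rows. A lower bound shows that, at small $\varepsilon$, this property essentially determines the query cost of planning for every set of admissible rows.

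When probabilities can only be looked up, a complete policy can be computed in nearly linear time in the number of states. Its loss is at most $\varepsilon$ plus an explicit function of $\theta$. With many actions, improving on this function by a constant factor requires quadratically many lookups.

## 1. Introduction

A decision maker facing an enormous number of situations may still face only a few kinds of future. When the consequences of all decisions are mixtures of a small number of distributions, the cost of planning ought to depend on that number instead of on the number of situations.

Barreto, Pineau, and Precup (2014) turned this intuition into an algorithm. Given an approximate stochastic factorization of order $m$, their method PISF performs each step of policy iteration in time linear in the number of states. Three obstacles limit this guarantee.

- The factors have to be found. The linear-time procedure they propose relies on a similarity measure supplied by the user.
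- The states have to be enumerated. They leave the treatment of implicitly described models open.
- The error bound is vacuous unless the factorization error $\theta$ is of order $1/H$ or less, where $H$ is the effective horizon.

This paper shows that the mere existence of a rough factorization is enough. Assume that rewards lie in $[0,1]$ and that the transition matrix is within total variation $\theta$ of an unknown stochastic matrix of rank $m$. The main result, Theorem 1, concerns planners that can both sample transitions and evaluate their probabilities. Such a planner estimates an optimal action value within $\varepsilon$ at cost

$$\tilde O(m^3)\,(H/\varepsilon)^{O(1)}\left(\frac{|A|}{1-\gamma\theta}\right)^{O(\ell)},\qquad \ell=1+\frac{\ln(H/\varepsilon)}{\ln(1/(\gamma\theta))},\tag{1}$$

where $A$ is the action set and $\gamma$ the discount factor. Thus $\theta$ affects the running time and leaves no error floor. With two actions, a factorization that accounts for one percent of each row already gives polynomial time. The result covers dynamic Bayesian networks with exponentially many states.

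The algorithm uses only an *envelope*, a vector of small total mass that overlaps every row. Theorem 2 shows that envelopes are also necessary. For any set of admissible rows and sufficiently small $\varepsilon$, they determine the worst-case query cost up to a logarithmic factor in the exponent.

Theorems 3 and 4 return to the tabular setting of PISF, where probabilities can only be looked up and a complete policy is wanted. They identify the loss achievable in nearly linear time, with a constant that is sharp as $|A|$ grows.

Section 2 introduces the model and envelopes. Section 3 presents the planner, and Section 4 the lower bound. Section 5 treats the tabular setting. Section 6 discusses earlier work, and Section 7 concludes.

## 2. Background

This section fixes the notation and isolates the property of a factorization that will be used.

### 2.1 Notation

For a nonnegative vector $w$, $|w|$ is the sum of its entries and $w(E)$ is the sum over a set $E$. Minima, inequalities, and positive parts $(\cdot)_+$ are taken entrywise. The projection of a number $z$ onto $[0,1]$ is $[z]$. For a random variable, $\|Z\|_t=(\mathbb E|Z|^t)^{1/t}$.

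Three standard facts are needed. Let $t\ge2$, and let $\bar Z$ be the average of $J$ independent copies of $Z$. First, the Marcinkiewicz–Zygmund inequality, with the constant of Rio (2009), gives

$$\|\bar Z-\mathbb EZ\|_t\le2\sqrt{t/J}\,\|Z\|_t.\tag{2}$$

Second, if $0\le Z\le C$ and $\mathbb EZ\le1$, then $\operatorname{Var}Z\le C$, and Bernstein's inequality gives, for $0<\xi\le1$,

$$\Pr(|\bar Z-\mathbb EZ|>\xi)\le2e^{-J\xi^2/(3C)},\qquad\|\bar Z-\mathbb EZ\|_t=O\big(\sqrt{tC/J}+tC/J\big).\tag{3}$$

Third, for arbitrary random variables indexed by $A$,

$$\big\|\max_a|Z_a|\big\|_t\le|A|^{1/t}\max_a\|Z_a\|_t.\tag{4}$$

### 2.2 Markov Decision Processes

The state set $S$ and action set $A$ are finite, with $|A|\ge2$. A pair $x=(s,a)$ has a reward $r(x)\in[0,1]$ and a next-state distribution $p_x$, called its *row*. The rows form the matrix $\mathbf P$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The optimal values satisfy

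$$Q^*(x)=r(x)+\gamma\,p_x\cdot V^*,\qquad V^*(s)=\max_aQ^*(s,a).$$

The *loss* of a policy $\pi$ is $\max_s(V^*(s)-V^\pi(s))$.

An *evaluation query* returns $r(x)$ or one probability $p_x(y)$. A *sampling query* returns a state drawn from $p_x$. Queries, arithmetic operations on reals, and uniform random draws have unit cost. A dynamic Bayesian network answers both kinds of query in time polynomial in its description, even if it has arcs within a time slice.

### 2.3 Stochastic Factorizations and Envelopes

An approximate stochastic factorization of order $m$ is a product $\mathbf{DK}$ of stochastic matrices with inner dimension $m$. Its error is $\theta=\frac12\|\mathbf P-\mathbf{DK}\|_\infty$, the largest total variation distance between corresponding rows. For rewards of range one that are represented exactly, Proposition 3 of Barreto et al. (2014) bounds the loss of PISF by $2\gamma\theta H^2$.

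**Definition 1.** *A $(W,\theta)$-envelope of a set of rows is a vector $w\ge0$ such that $|w|\le W$ and $|(p-w)_+|\le\theta$ for every row $p$ in the set.*

**Proposition 1.**

*(i) If $\frac12\|\mathbf P-\tilde{\mathbf P}\|_\infty\le\theta$ for a stochastic matrix $\tilde{\mathbf P}$ of rank at most $m$, then $\mathbf P$ has an $(m,\theta)$-envelope.*

*(ii) If some distribution $\mu$ satisfies $\mathrm{KL}(p_x\|\mu)\le\kappa$ for all $x$, then $\mathbf P$ has an $(e^{2\kappa+2},1/2)$-envelope.*

*Proof.* For (i), choose among the rows of $\tilde{\mathbf P}$ a basis of their span with maximal volume, that is, a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every row of $\tilde{\mathbf P}$ has coefficients in $[-1,1]$ in this basis. The basis rows are nonnegative, so their sum $w$ dominates every row $\tilde p_x$. Hence $|w|\le m$ and $|(p_x-w)_+|\le|(p_x-\tilde p_x)_+|\le\theta$.

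For (ii), the negative part of $\ln(p_x/\mu)$ has mean at most 1 under $p_x$, so its positive part has mean at most $\kappa+1$. By Markov's inequality, $p_x$ puts mass at most $1/2$ on the states where it exceeds $e^{2\kappa+2}\mu$. □

Part (i) involves the ordinary rank, so it covers every stochastic factorization of order $m$.

The algorithms never see the envelope $w^*$ whose existence is assumed. They build their own vector $w$ by adding rows that it covers badly. Entrywise,

$$\min(w+p,w^*)-\min(w,w^*)\ge(\min(p,w^*)-w)_+\ge(p-w)_+-(p-w^*)_+.$$

Summing over states shows that, for a $(W,\theta)$-envelope $w^*$ and any row $p$,

$$|\min(w+p,w^*)|-|\min(w,w^*)|\ \ge\ |(p-w)_+|-\theta.\tag{5}$$

Since $0\le|\min(w,w^*)|\le W$, rows with $|(p-w)_+|>\theta+g$ can be added at most $W/g$ times.

## 3. Planning Based on an Envelope

The planner divides each transition into a part below $w$ and a part above it. The first part is estimated from one sample of states shared by all pairs. The second is estimated by a look-ahead tree. Only *consecutive* transitions of the second kind deepen the tree, so its depth is of order $\ell$ however long the horizon is.

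### 3.1 Splitting the Transitions

Fix a *core* of $C\ge1$ pairs. Let $w$ be the sum of their rows, and let $\nu=w/C$. Sampling from $\nu$ takes one query, and evaluating $w(y)$ takes $C$ queries.

**Definition 2.** *A split system with parameter $\rho\in(0,1)$ assigns to each pair $x$ a number $c(x)\ge0$ and vectors $0\le I_x\le w$ and $0\le O_x\le p_x$ such that*

$$|O_x|\le\rho^4,\qquad|I_x|+|O_x|\le\gamma,\qquad c(x)+|I_x|+|O_x|\le1.$$

*Its solution is given by $Q(x)=c(x)+(I_x+O_x)\cdot V$ and $V(s)=\max_aQ(s,a)$.*

By contraction the solution exists, is unique, and takes values in $[0,1]$. The intended choice is

$$c(x)=(1-\gamma)r(x),\qquad I_x=\gamma\min(p_x,w),\qquad O_x=\gamma(p_x-w)_+,\tag{6}$$

for which $Q=Q^*/H$. This choice may violate $|O_x|\le\rho^4$ at some pairs. Section 3.4 deals with that difficulty; until then a split system is taken as given.

### 3.2 Transitions above the Envelope

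For any real function $b$ on pairs, define $Q_b$ and $V_b$ by the contractive equations

$$Q_b(x)=b(x)+O_x\cdot V_b,\qquad V_b(s)=\big[\max_aQ_b(s,a)\big].$$

Plain sparse sampling would solve these in quasi-polynomial time. Polynomial time comes from a multilevel recursion of the type studied by Beck, Jentzen, Kleinberg, and Kruse (2023). Put

$$t=2+\frac{\ln|A|}{\ln(1/\rho)},\qquad M=\left\lceil\frac{64\,t}{\rho^{10}(1-\rho)^2}\right\rceil.$$

Let $U_0=0$. For $n\ge1$, define the randomized procedures

$$Y_n(x)=b(x)+\sum_{l=1}^{n-1}\frac1{M^{n-l}}\sum_{i=1}^{M^{n-l}}\frac{O_x(y_{li})}{p_x(y_{li})}\big(U_l(y_{li})-U_{l-1}(y_{li})\big),\qquad U_n(s)=\big[\max_aY_n(s,a)\big].$$

The states $y_{li}$ are independent draws from $p_x$, and every recursive call uses fresh randomness.

**Proposition 2.** *For every split system, every $b$, and every $n\ge1$,*

$$\|Y_n(x)-Q_b(x)\|_t\le\rho^{2n+1},\qquad\|U_n(s)-V_b(s)\|_t\le\rho^{2n}.$$

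*Computing $Y_n(x)$ involves at most $(5|A|M)^n$ calls to the procedures $Y_l$, and no more sampled states than calls.*

*Proof.* The bound on $U_0$ holds because $V_b\in[0,1]$. Assume the bound on $U_l$ for all $l<n$. The expectations of the levels telescope, giving

$$\mathbb EY_n(x)=b(x)+O_x\cdot\mathbb EU_{n-1}.$$

Hence $|\mathbb EY_n(x)-Q_b(x)|\le\rho^4\rho^{2n-2}$.

Since $O_x\le p_x$, a summand at level $l$ has norm at most $\rho^{2l}+\rho^{2l-2}\le2\rho^{2l-2}$. Apply (2) to each level and write $j=n-l$. As $\rho^2\sqrt M\ge2$,

$$\|Y_n(x)-\mathbb EY_n(x)\|_t\le4\sqrt t\,\rho^{2n-2}\sum_{j\ge1}(\rho^2\sqrt M)^{-j}\le\frac{8\sqrt t\,\rho^{2n-2}}{\rho^2\sqrt M}\le(\rho^3-\rho^4)\rho^{2n-2}.$$

Adding the bias gives the first claim. The second follows from (4), because $|A|^{1/t}\le1/\rho$ and the projection is nonexpansive.

The number of calls $N_n$ satisfies $N_0=0$ and

$$N_n\le1+|A|\sum_{l=1}^{n-1}M^{n-l}(N_l+N_{l-1}).$$

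By induction, the right-hand side is at most $1+\frac{2|A|}{5|A|-1}(5|A|M)^n\le(5|A|M)^n$. Finally, every sampled state causes at least one call. □

### 3.3 Transitions below the Envelope

The function $b=c+I\cdot V$ would give $Q_b=Q$, but it is unknown. It is approximated in stages. Given $0<\xi\le1/2$, let $n$ be the least integer with $\rho^{2n}\le\xi$, and put

$$u=2+\frac{2\ln|A|}{\xi},\qquad G=\lceil H\ln(1/\xi)\rceil.$$

Take $J=O(uC/\xi^2)$ large enough that the moment bound in (3), with exponent $u$, is at most $\xi$.

Start with $b_0=0$. At stage $k$, draw fresh states $z_1,\dots,z_J$ from $\nu$. Compute and store each $U_n(z_j)$, using $b=b_k$. Then define

$$b_{k+1}(x)=c(x)+\frac1J\sum_{j=1}^J\frac{I_x(z_j)}{\nu(z_j)}\,U_n(z_j).\tag{7}$$

This function is evaluated only on demand. The states $z_j$ play the role that the artificial states play in PISF. The *basic estimate* at a pair $x_0$ is $Y_n(x_0)$, computed with $b=b_G$.

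**Proposition 3.** *For every split system, the basic estimate of $Q(x_0)$ has root mean square error at most $6H\xi$.*

*Proof.* Let $e_k=\max_s\|V_{b_k}(s)-V(s)\|_u$, so that $e_k\le1$.

Conditionally on $b_k$, the summands in (7) are independent and identically distributed in $[0,C]$. Their mean is $I_x\cdot\mathbb E[U_n\mid b_k]$, which is at most 1 and, by Proposition 2, is within $\xi$ of $I_x\cdot V_{b_k}$. The choice of $J$ and Minkowski's inequality give

$$\|b_{k+1}(x)-c(x)-I_x\cdot V\|_u\le2\xi+|I_x|e_k.$$

Subtracting the equations for $Q_{b_{k+1}}$ and $Q$ then yields

$$\|Q_{b_{k+1}}(x)-Q(x)\|_u\le2\xi+|I_x|e_k+|O_x|e_{k+1}\le2\xi+\gamma\max(e_k,e_{k+1}).\tag{8}$$

Since $|A|^{1/u}\le1+\xi$, inequality (4) implies

$$e_{k+1}\le4\xi+\gamma\max(e_k,e_{k+1}).$$

If $e_{k+1}\ge e_k$, this says that $e_{k+1}\le4H\xi$. Otherwise it says that $e_{k+1}\le4\xi+\gamma e_k$. By induction, $e_k\le\gamma^k+4H\xi$.

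Now (8) gives $\|Q_{b_G}(x_0)-Q(x_0)\|_u\le\gamma^G+4H\xi\le5H\xi$. By Proposition 2, the final call adds at most $\xi$ to the root mean square error. □

### 3.4 Convergence and Error Bound

A planner cannot check that its core covers every row, since a badly covered row may be hidden anywhere. It turns out to be enough to check the rows that the computation touches. Set

$$\sigma=\max(\gamma\theta,\varepsilon/H),\quad\rho=\sigma^{1/8},\quad g=\frac{\sqrt\sigma-\sigma}3,\quad\xi=\frac{\varepsilon}{12H^2},\quad R=\lfloor W/g\rfloor+1.$$

**Algorithm 1: Planning based on an envelope**

**Require:** a pair $x_0$ and the numbers $W,\theta,\gamma,\varepsilon,\delta$
**Ensure:** an estimate of $Q^*(x_0)$

1. Let the core consist of $x_0$.
2. Begin an attempt with fresh randomness. Using (6), compute $O(\log(R/\delta))$ independent basic estimates at $x_0$.
3. During the attempt, before each call $Y_l(x)$, estimate
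$$|O_x|=\gamma\,\mathbb E_{y\sim p_x}\big(1-w(y)/p_x(y)\big)_+$$
to within $g$, using separate samples. If the estimate exceeds $\sigma+2g$, abandon the attempt, add $x$ to the core, and return to step 2.
4. If an attempt is completed, return $H$ times the median of its estimates. Report failure if $R$ attempts are abandoned.

**Theorem 1.** *Let $W\ge1$, $\theta\in[0,1]$, and $\varepsilon,\delta\in(0,1/2]$. Suppose that rewards lie in $[0,1]$ and that $\mathbf P$ has a $(W,\theta)$-envelope. Given sampling and evaluation queries, Algorithm 1 returns $Q^*(x_0)$ within $\varepsilon$ with probability at least $1-\delta$. Its cost is at most*

$$W^3\log^2(W/\delta)\,(H/\varepsilon)^{O(1)}\left(\frac{|A|}{1-\gamma\theta}\right)^{O(\ell)},$$

*where $\ell$ is defined in (1), with $\ell=1$ if $\theta=0$. The implicit constants are absolute.*

*Proof.* By Hoeffding's inequality, the sample sizes in step 3 can be chosen so that all its estimates are accurate with probability at least $1-\delta/2$. Call this event $\mathcal E$.

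*Termination.* On $\mathcal E$, a pair added to the core has $|O_x|>\sigma+g$, and hence $|(p_x-w)_+|>\theta+g$. By (5), fewer than $R$ attempts are abandoned.

*Accuracy.* Condition on the history before an attempt, which fixes $w$. Call a pair *exposed* if $|O_x|>\rho^4=\sigma+3g$. For $\beta\in\{0,1\}$, modify (6) at every exposed pair by setting

$$c(x)=\beta,\qquad I_x=O_x=0.$$

Both modifications are split systems. Let $Q^0$ and $Q^1$ be their solutions. Since $0\le Q^*/H\le1$, monotonicity of the Bellman operators gives

$$Q^0\le Q^*/H\le Q^1.\tag{9}$$

For the analysis, run step 2 on both systems, without the tests and with the same random choices as the real attempt. By Proposition 3 and Chebyshev's inequality, a basic estimate for system $\beta$ is within $\varepsilon/H$ of $Q^\beta(x_0)$ with probability at least $3/4$. Both medians therefore have this accuracy, except with probability $\delta/(2R)$. A union bound extends this to all attempts.

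On $\mathcal E$, a completed attempt has made no call at an exposed pair. The three computations are then identical. Their common median is within $\varepsilon/H$ of both $Q^0(x_0)$ and $Q^1(x_0)$, so by (9) it is within $\varepsilon/H$ of $Q^*(x_0)/H$. The total failure probability is at most $\delta$.

*Cost.* One has $\sigma\ge\varepsilon/H$ and $1-\sigma\ge(1-\gamma\theta)/2\ge1/(2H)$. Thus $1/g$, $1/\xi$, and $G$ are bounded by $(H/\varepsilon)^{O(1)}$. Moreover,

$$n=O(\ell),\qquad M=O\big(\rho^{-10}(1-\sigma)^{-3}\ln|A|\big),\qquad\rho^{-10n}\le(\xi\rho^2)^{-5}.$$

It follows that

$$Z:=(5|A|M)^n\le(H/\varepsilon)^{O(1)}\big(|A|/(1-\gamma\theta)\big)^{O(\ell)}.$$

All attempts together make $N=O(R\log(R/\delta)\,GJ|A|Z)$ calls. A call costs $O(J)$ for evaluating (7), with the numbers $w(z_j)$ stored, and $O(Cg^{-2}\log(N/\delta))$ for its test. Each state sampled in the recursion or in (7) costs a further $O(C)$. Substituting $C\le R$ and $J=O(R\xi^{-3}\ln|A|)$ gives the stated bound. □

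The envelope was used only to prove termination. If the assumption is false, the algorithm may report failure, but the probability that it returns an inaccurate value is still at most $\delta$.

The estimates also yield a policy. At each state visited, estimate all action values with accuracy $\varepsilon/(4H)$ and failure probability $\varepsilon/(2|A|H^2)$, and act greedily. The expected shortfall $V^*(s)-Q^*(s,a)$ of each decision is at most $\varepsilon/H$. The resulting randomized policy therefore has loss at most $\varepsilon$. Together with Proposition 1, this proves the following.

**Corollary 1.** *With rewards in $[0,1]$ and both kinds of query, a policy with loss at most $\varepsilon$ can be executed at the following cost per decision, regardless of $|S|$.*

*(i) If $\mathbf P$ is within row-wise total variation $\theta$ of a stochastic matrix of rank $m$, the cost is (1). For fixed $\theta<1$ and $|A|$, it is polynomial in $m$, $H$, and $1/\varepsilon$. If $\theta\le|A|^{-c}$ for a fixed $c>0$, it is polynomial in $|A|$ as well.*

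*(ii) If $\mathrm{KL}(p_x\|\mu)\le\kappa$ for all $x$ and some unknown $\mu$, the cost is $e^{O(\kappa)}(H/\varepsilon)^{O(\log|A|)}$.*

The least admissible $\kappa$ is the Shannon capacity of the channel from pairs to next states. For a fixed number of actions, planning is thus exponential only in the amount of information that one transition can carry.

## 4. Necessity of an Envelope

One may ask whether some other property of the rows could make planning much cheaper. Let $\mathcal P$ be any nonempty set of distributions on $S$. Consider all MDPs with rows in $\mathcal P$ and rewards in $[0,1]$. Let $T(\mathcal P)$ be the least worst-case number of queries with which a planner can estimate a given $V^*(s)$ within $\varepsilon$, with probability $2/3$, on this class. The planner may know $\mathcal P$.

**Theorem 2.** *Let $0<\varepsilon\le\min(1-\gamma,1/4)$ and $L=\ln(1/\varepsilon)$. Let $h$ be the least positive integer for which $\mathcal P$ has an $(|A|^{hL},1-1/h)$-envelope, or $\lceil H\rceil$ if that is smaller. Then*

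$$T(\mathcal P)\le(|A|h)^{O(hL)},\qquad\text{and, if }h\ge13,\qquad T(\mathcal P)\ge\tfrac13|A|^{hL/26}.$$

*Proof.* For the upper bound, apply Theorem 1 to each action, noting that $\ln(H/\varepsilon)\le2L$. Use the stated envelope if $h<\lceil H\rceil$. Otherwise use $W=\theta=1$, which is always valid.

For the lower bound, put

$$\alpha=\frac1{h-1},\qquad d=\left\lfloor\frac{(h-1)L}{12}\right\rfloor,\qquad k=4|A|^d.$$

Then $1-\gamma<\alpha\le1/12$, $d\ge hL/26$, and $k\le|A|^{(h-1)L}$. By the minimality of $h$, there is no $(k,1-\alpha)$-envelope.

*Nearly disjoint rows.* One can therefore choose $p_1,\dots,p_k\in\mathcal P$ successively so that $|\min(p_i,w_i)|<\alpha$, where $w_i=\sum_{j<i}p_j$. Define

$$E_i=\{y:p_i(y)>w_i(y)\},\qquad B_i=E_i\setminus\bigcup_{j>i}E_j.$$

The sets $B_i$ are disjoint, and

$$\sum_ip_i(S\setminus B_i)\le\sum_i\big(p_i(S\setminus E_i)+w_i(E_i)\big)=\sum_i|\min(p_i,w_i)|<k\alpha.$$

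Hence at least $2|A|^d$ indices satisfy $p_i(B_i)\ge1-2\alpha$.

*A hidden reward.* Label the nodes of a complete $|A|$-ary tree of depth $d$ with distinct indices of this kind. If $i$ labels an internal node, let action $a$ at every state of $B_i$ use the row of that node's $a$-th child. All other pairs use $p_1$. Fix a state $s$ in the set of the root.

If all rewards are zero, then $V^*(s)=0$. If instead the reward is 1 on the set of one leaf and zero elsewhere, then

$$V^*(s)\ge\big(\gamma(1-2\alpha)\big)^d\ge(1-3\alpha)^d>e^{-6\alpha d}\ge\sqrt\varepsilon\ge2\varepsilon.$$

Choose this leaf uniformly at random. The planner behaves as in the zero-reward MDP until it queries a reward in the leaf's set. With $T$ queries, that has probability at most $T/|A|^d$. Its output must exceed $\varepsilon$ with probability at most $1/3$ in the first case and at least $2/3$ in the second. Thus $T\ge|A|^d/3$. □

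The number $h$ takes the place of the horizon in the classical exponential bounds for on-line planning. The two bounds are polynomially related whenever $13\le h\le|A|^{O(1)}$.

The same argument shows that the dependence on $\ell$ in (1) is needed even when $m=1$. Use one state per node, and let each action reach the intended child with probability $\theta$ and a sink otherwise. Leaves lead to the sink. Every row is within $\theta$ of the point mass at the sink, yet $|A|^d/3$ queries are required whenever $(\gamma\theta)^d>2\varepsilon$. For $\varepsilon$ as in Theorem 2, one can take $d\ge(\ell-5)/4$.

## 5. Computing a Complete Policy

Suppose now that $\mathbf P$ is a table, so that only evaluation queries are available. A sampling query can be simulated by reading a row. Theorem 1 therefore gives any single decision, to any accuracy, in time linear in $|S|$. For a complete policy there is a threshold, governed by

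$$F(\theta)=\sum_{i\ge0}\gamma^i\big(1-(1-\theta)^i\big)=\frac{\gamma\theta H}{1-\gamma+\gamma\theta}\le\gamma\theta H^2.$$

### 5.1 An Algorithm that Runs in Nearly Linear Time

**Theorem 3.** *Let $W\ge1$, $\theta\in[0,1]$, and $\varepsilon,\delta\in(0,1/2]$ be given. Suppose that rewards lie in $[0,1]$ and that $\mathbf P$ has a $(W,\theta)$-envelope. Using only evaluation queries, one can compute, with probability at least $1-\delta$, a deterministic policy with loss at most $F(\theta)+\varepsilon$. The running time is*

$$|S||A|\,W\,(H/\varepsilon)^{O(1)}\log^2(|S||A|/\delta).$$

*Proof.* Put $\xi=\varepsilon/(9H^3)$, and take $J=O(W\xi^{-3}\log(|S||A|/\delta))$ with a sufficiently large constant.

*Building the envelope.* Initialize $w$ to any row, and maintain cumulative sums for sampling from $\nu=w/|w|$. Visit each pair $x$ once. Estimate

$$|(p_x-w)_+|=1-\mathbb E_{y\sim\nu}\frac{\min(p_x(y),w(y))}{\nu(y)}$$

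from $J$ fresh samples. If the estimate exceeds $\theta+2\xi$, read the row and add it to $w$.

As long as the estimates are accurate within $\xi$, (5) gives $|w|\le1+W/\xi$; stop if this bound is exceeded. The sampled ratio lies in $[0,|w|]$. By (3), all estimates are accurate with probability at least $1-\delta/2$. In that case every row finally satisfies

$$|(p_x-w)_+|\le\theta':=\min(1,\theta+3\xi).$$

*Truncating the model.* Replace each row by $\bar p_x=\min(p_x,w)$, and let the missing mass terminate the process. Bars will denote values in this model. It can be coupled with the original so that it survives $i$ steps with probability at least $(1-\theta')^i$. Hence, for every policy,

$$0\le V^\pi-\bar V^\pi\le F(\theta')\le F(\theta)+3\xi H^2.\tag{10}$$

*Solving the truncated model.* Draw fresh states $z_1,\dots,z_J$ from $\nu$. Let the $j$-th row of $\mathbf K$ be the point mass at $z_j$, and let $\mathbf D$ have entries

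$$d_{xj}=\frac{\bar p_x(z_j)}{(1+\xi)J\,\nu(z_j)}.$$

Apply (3), for every $x$, to the resulting estimates of $|\bar p_x|$ and $\bar p_x\cdot\bar V^*/H$. With probability at least $1-\delta/2$, all rows of $\mathbf D$ sum to at most 1 and

$$|(\mathbf{DK}\bar V^*)_x-\bar p_x\cdot\bar V^*|\le2\xi H\quad\text{for all }x.$$

By contraction, the optimal action values of the model $\mathbf{DK}$ are then within $2\xi H^2$ of $\bar Q^*$. Run $\lceil H\ln(1/\xi)\rceil$ sweeps of value iteration on that model, each of cost $O(|S||A|J)$. The result is within $3\xi H^2$ of $\bar Q^*$, so its greedy policy has loss at most $6\xi H^3$ in the truncated model.

By (10), the true loss is at most $F(\theta)+9\xi H^3=F(\theta)+\varepsilon$. The sampling, the at most $1+W/\xi$ rows added, and the sweeps all fit within the stated time. □

Taking $W=m$, the term $F(\theta)$ is at most half of the bound quoted in Section 2.3 for PISF supplied with the *best* factorization of order $m$. The product $\mathbf{DK}$ constructed here need not be close to $\mathbf P$ in norm.

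### 5.2 The Cost of a Smaller Loss

**Theorem 4.** *Let $n,k$ be positive integers, $\theta\in(0,1]$, and $\eta\in(0,1)$. There is a distribution over MDPs with $n+2k$ states, each within $\theta$ of a stochastic factorization of order 3, with the following property. Every algorithm that makes at most $\eta^4nk|A|$ evaluation queries, and no sampling queries, outputs a stationary policy with expected loss at least $(1-1/|A|-3\eta)F(\theta)$.*

*Proof.* There are $n$ ordinary states, $k$ winning states, and $k$ losing states. Winning states have reward 1, and all others have reward 0. Winning and losing states move uniformly within their own class.

Independently and uniformly, choose an action $a_s$ for each ordinary state $s$ and an index $i_{sa}\in\{1,\dots,k\}$ for each of its actions. With probability $1-\theta$, the pair $(s,a)$ moves to a uniform ordinary state. With probability $\theta$, it moves to state number $i_{sa}$ of the winning class if $a=a_s$, and of the losing class otherwise. The uniform distributions on the three classes give the factorization.

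Suppose that a policy chooses $a_s$ at a fraction $f$ of the ordinary states. Its average value $v$ over those states satisfies $v=\gamma(\theta fH+(1-\theta)v)$, so $v=fF(\theta)$. It suffices to prove that $\mathbb Ef\le1/|A|+3\eta$. A randomized policy can be replaced by one draw at each state without changing $\mathbb Ef$.

Strengthen the queries so that probing $(s,a,i)$ reveals whether $i=i_{sa}$ and, if so, whether $a=a_s$. Call the pair *opened* when this probe succeeds, and let $o_s$ count the pairs opened at $s$.

By symmetry, the position of $i_{sa}$ in the order of distinct probes of its pair, completed arbitrarily, is uniform. In expectation, at most $\eta^2n|A|$ pairs are thus opened within $\eta^2k$ probes. The query budget allows at most $\eta^2n|A|$ others to be opened. Hence $\mathbb E\sum_so_s\le2\eta^2n|A|$.

Until it is opened, $a_s$ is conditionally uniform among the unopened actions. List the opened actions in order, then the chosen action if it is new, then the rest. The position of $a_s$ in this list is uniform, and a correct choice requires it to be at most $o_s+1$. Therefore

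$$\Pr(\pi(s)=a_s)\le\frac1{|A|}+\eta+\Pr(o_s>\eta|A|).$$

By Markov's inequality, the last term averages to at most $2\eta$ over the ordinary states. □

With $k=n$, reducing $F(\theta)$ by a fixed factor requires $\Omega(|S|^2|A|)$ lookups once $|A|$ is large enough. With $\theta=1$, the same MDPs have exact factorizations of order $2k$. Hence the factor $|S||A|W$ in Theorem 3 is necessary as well.

## 6. Related Work

### 6.1 Low-Rank Models

Efficient planners for low-rank MDPs usually receive the features as input (Yang & Wang, 2019; Shariff & Szepesvári, 2020). Methods that learn features assume a class containing them and an optimization oracle for that class (Agarwal et al., 2020; Mhammedi et al., 2023). Spectral methods avoid such oracles, but their sample sizes grow with $|S|$ and depend on the coherence and conditioning of the matrix (Stojanovic et al., 2023). For computing nonnegative factors directly, the algorithms of Arora et al. (2012) are exponential in the order unless separability is assumed.

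Theorem 1 needs none of these ingredients and tolerates a constant factorization error. In exchange, it requires transition probabilities, which the learning methods above do not have. Among tabular methods, Sidford et al. (2018) achieve nearly linear time with a sampler, whereas Chen and Wang (2017) prove a quadratic lower bound for general tables. Theorems 3 and 4 determine how far approximate low rank overcomes that bound.

### 6.2 Monte Carlo Planning

Sparse sampling applies to every MDP at a cost exponential in the horizon (Kearns, Mansour, & Ng, 2002). The hidden-leaf argument of Section 4 is adapted from their lower bound.

The closest predecessors of Theorem 1 are the random grid of Rust (1997) and the stochastic mesh of Broadie and Glasserman (2004), extended to general MDPs by Belomestny, Schoenmakers, and Zorina (2025). Equation (7) is a mesh estimator. Guarantees for these methods require control of the densities relative to a prescribed sampling scheme. Here the sampling distribution is discovered by the planner, and it may miss most of every row.

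Several other ingredients have earlier sources. The mass of an envelope with $\theta=0$ is the pushforward coverability used by Mhammedi, Foster, and Rakhlin (2024) together with a value-function class. Splitting a kernel goes back to Nummelin (1978), and Rakhsha et al. (2022) split the Bellman operator around a known approximate model. Beck et al. (2023) apply multilevel fixed-point recursions to Bellman equations. Growing a core, restarting, and coupling with an idealized run are used by Yin et al. (2022) with known linear features.

## 7. Conclusion

A rough stochastic factorization is useful even if it is never found, because it guarantees an envelope. With sampling and evaluation queries, any fixed error below one and a fixed number of actions allow planning in time polynomial in the order, the horizon, and the inverse accuracy. With lookups alone, a complete policy with loss $F(\theta)+\varepsilon$ can be computed in nearly linear time, and $F(\theta)$ is asymptotically sharp in the number of actions.

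These are complexity results, and the exponents are too large for Algorithm 1 to be recommended in its present form. The algorithm also enumerates actions, so it does not address the exponentially large action sets of multicomponent replacement. It remains open whether the cubic dependence on $W$ can be lowered and whether the factor $h$ can be removed from the base of the upper bound in Theorem 2.
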